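\documentclass[10pt]{llncs}
\usepackage{amsmath,amsfonts}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Trim}{\textsc{Trim}}

\begin{document}

\title{A Short Proof of the Approximation Guarantee\\
for the Noah's Ark Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Noah's Ark Problem, species on a binary phylogenetic tree are to be
protected, at integer costs and within a budget $B$, so that the expected
surviving diversity is as large as possible. Hickey, Carmi, Maheshwari and
Zeh obtained a $(1-\epsilon)$-approximation by rounding survival
probabilities, assuming that the probabilities after protection are at least
inverse polynomial. We prove their guarantee for a simpler algorithm, which
groups partial solutions by diversity and keeps probabilities exact. The
analysis is one short induction and needs no lower bound on the
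probabilities. On a tree with $n$ leaves and height $h$, the algorithm uses
$O(nB^2h^2/\epsilon^2)$ arithmetic operations. This removes the logarithmic
factors from the earlier bound and, like that bound, is pseudopolynomial
in $B$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A conservation programme can seldom afford to protect every species, and the
species it does protect may still die out. Weitzman's Noah's Ark Problem
(NAP)~\cite{weitzman} models both difficulties. Its objective is the expected
value of Faith's phylogenetic diversity~\cite{faith}, the total length of the
branches that keep a living descendant.

The problem contains Knapsack, so one looks for approximations. The main
theorem of Hickey, Carmi, Maheshwari and Zeh~\cite{napx} is that a
$(1-\epsilon)$-approximation can be found in time
\begin{equation}\label{eq:old}
O\!\left(\frac{nB^2h^2\left(\log n+\log\frac1\epsilon\right)^2}
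{\log^2(1-\epsilon)}\right),
\end{equation}
provided that every protected species survives with probability at least
$n^{-k}$ for a constant $k$. Their algorithm is called NAPX.

We give a short proof of this guarantee, with a smaller running time and
without the proviso. The simplification comes from changing the algorithm,
and we do not reanalyse NAPX itself. A partial solution on a clade has a
survival probability and an expected diversity. NAPX discretizes the
probability and maximizes the diversity. We do the reverse. A clade's
probability affects every edge above it, whereas its diversity is merely
added to the total, so errors in diversity are much easier to follow.

\subsection{Definitions}

An instance consists of a rooted binary tree $\mathcal T$ whose leaves form a
set $X$ of $n\ge2$ species, a length $\lambda(e)\ge0$ for each edge, and an
integer budget $B\ge1$. Species $s$ survives with probability $b_s$ if it is
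protected and $a_s$ if it is not, where $0\le a_s\le b_s\le1$. Protection has
an integer cost $c_s\ge0$, and we write $c(S)=\sum_{s\in S}c_s$. Species
survive independently.

As in~\cite{napx}, we add an edge $\rho$ of length $0$ above the root. Every
edge is then either \emph{pendant} (it ends in a leaf) or \emph{internal} (it
has two child edges $l$ and $r$). Put $h_e=0$ for a pendant edge and
$h_e=1+\max(h_l,h_r)$ for an internal one. Then $h=h_\rho$ is the height of
$\mathcal T$.

The \emph{clade} $\mathcal K_e$ consists of $e$ and all edges below it, and
$C_e$ is its set of leaves. If $S\subseteq C_e$ is the set of protected
species in the clade, then the survival probability of $e$ and the expected
diversity of the clade are
\[
P_e(S)=1-\prod_{s\in S}(1-b_s)\prod_{s\in C_e\setminus S}(1-a_s),
\qquad
D_e(S)=\sum_{f\in\mathcal K_e}\lambda(f)\,P_f(S\cap C_f).
\]
For $0\le b\le B$ let
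\[
\OPT_e(b)=\max\{D_e(S): S\subseteq C_e,\ c(S)\le b\}.
\]
NAP asks for a set attaining $\OPT=\OPT_\rho(B)$.

For an internal edge $e$ and sets $L\subseteq C_l$, $R\subseteq C_r$, the
definitions give
\begin{align}
P_e(L\cup R)&=1-\bigl(1-P_l(L)\bigr)\bigl(1-P_r(R)\bigr),\label{eq:P}\\
D_e(L\cup R)&=D_l(L)+D_r(R)+\lambda(e)\,P_e(L\cup R).\label{eq:D}
\end{align}
The last term of (\ref{eq:D}) is nonnegative. Taking the union of optimal
sets for the two children therefore shows that
\begin{equation}\label{eq:super}
\OPT_l(i)+\OPT_r(b-i)\le\OPT_e(b)\qquad(0\le i\le b\le B).
\end{equation}

Running times count arithmetic operations, including rounding to an integer,
at unit cost, as in~\cite{napx}.

\subsection{Related Work}

When all costs are $1$, all $a_s=0$ and all $b_s=1$, a greedy algorithm is
optimal~\cite{pardi05,steel}. Hartmann and Steel~\cite{hartmann} found further
cases in which greed succeeds. Pardi and Goldman~\cite{pardi07} allowed
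arbitrary costs and solved the case $b_s=1$ in $O(nB^2)$ time, by a dynamic
program over clades and budgets. For general probabilities one solution per
clade and budget is not enough, since the set that is best for $D_e$ may be
poor for $P_e$. The general problem is also treated in Pardi's
thesis~\cite{thesis}, by integer programming in~\cite{billionnet}, and from
the viewpoint of parameterized complexity in~\cite{ks}.

The closest work is NAPX~\cite{napx}, whose analysis is the simplest earlier
proof of (\ref{eq:old}) that we know. A later paper~\cite{napl} treats a
model with random feature loss. NAPX adds a third index to the
Pardi--Goldman table, namely $P_e$ rounded down to a power of some $\alpha<1$,
or to zero below a cutoff. Its analysis has four parts.
\begin{enumerate}
\item The loss due to the cutoff is bounded, using $b_s\ge n^{-k}$.
\item Relative errors in both probability and diversity are followed through
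(\ref{eq:P}) and (\ref{eq:D}).
\item The base $\alpha$ and the cutoff are tuned, and the resulting intervals
are counted.
\item Equation (\ref{eq:P}) is inverted, and a range-maximum data structure
is used to fill the table in the stated time.
\end{enumerate}
Below, the second part becomes an induction with a single additive error
term. The other three are not needed.

We take the decomposition into clades from~\cite{pardi07}, and the idea of
tracking $P_e$ together with $D_e$ from~\cite{napx}. The remaining tools are
classical. Lists of undominated partial solutions go back to Nemhauser and
Ullmann~\cite{nu}, and grouping solutions by scaled value to Ibarra and
Kim~\cite{ik}. Trimming a list while protecting one coordinate from all error
is part of Woeginger's framework~\cite{woeginger}. Wu, Sheldon and
Zilberstein~\cite{wu} round the expected values of subtrees in a different
conservation problem. Our contribution is to apply such trimming to $D_e$,
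on a scale chosen separately for each clade and cost, so that
(\ref{eq:super}) sums the errors.

\section{The \Trim{} Algorithm}

\subsection{Description}

Given $0<\epsilon<1$, let $t=\lceil h/\epsilon\rceil$. Working upwards from
the leaves, \Trim{} computes for each edge $e$ a list $F_e$ of subsets of
$C_e$, each of cost at most $B$.

If $e$ is pendant with leaf $s$, then $F_e$ consists of $\emptyset$ and, if
$c_s\le B$, of $\{s\}$. If $e$ is internal, then $F_e$ is built in two steps.
\begin{description}
\item[Merge.] The \emph{candidates} are the sets $L\cup R$ with $L\in F_l$,
$R\in F_r$ and $c(L\cup R)\le B$. For each cost $b$ that occurs, let $M_b$ be
the largest value of $D_e$ on a candidate of cost $b$.
\item[Trim.] Put each candidate $U$ in the cell
$\bigl(b,\lfloor t\,D_e(U)/M_b\rfloor\bigr)$, where $b=c(U)$. If $M_b=0$, use
the cell $(b,0)$. From each nonempty cell, keep one candidate with the largest
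$P_e$. The sets kept form $F_e$.
\end{description}
The output is a member of $F_\rho$ with the largest $D_\rho$.

\subsection{Approximation Ratio}

Each trimming step preserves cost, never lowers the survival probability, and
loses at most a fraction $1/t$ of the clade's optimum at that cost. The lemma
says that these losses add up to at most one such fraction per level.

\begin{lemma}\label{lem:main}
Let $e$ be an edge and let $S\subseteq C_e$ have cost $b\le B$. Then $F_e$
contains a set $S'$ of cost $b$ with
\[
P_e(S')\ge P_e(S)
\qquad\text{and}\qquad
D_e(S')\ge D_e(S)-\frac{h_e}{t}\,\OPT_e(b).
\]
\end{lemma}

\begin{proof}
We use induction on $h_e$. If $e$ is pendant, take $S'=S$.

Otherwise let $L=S\cap C_l$, $R=S\cap C_r$ and $i=c(L)$. The induction
hypothesis, applied to $L$ and $R$, gives $L'\in F_l$ and $R'\in F_r$. Their
union $U$ is a candidate of cost $b$. The right side of (\ref{eq:P}) is
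nondecreasing in both probabilities, so $P_e(U)\ge P_e(S)$. By (\ref{eq:D})
and then (\ref{eq:super}),
\[
D_e(S)-D_e(U)\le\frac{h_e-1}{t}\bigl(\OPT_l(i)+\OPT_r(b-i)\bigr)
\le\frac{h_e-1}{t}\,\OPT_e(b).
\]
Let $S'$ be the set kept from the cell of $U$. It has cost $b$, and
$P_e(S')\ge P_e(U)\ge P_e(S)$. Since $U$ and $S'$ share a cell,
\[
D_e(U)-D_e(S')\le\frac{M_b}{t}\le\frac1t\,\OPT_e(b).
\]
Adding the two displayed inequalities finishes the induction.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For every instance of NAP and every $0<\epsilon<1$, \Trim{} returns a set of
cost at most $B$ and expected diversity at least $(1-\epsilon)\OPT$, in time
$O(nB^2h^2/\epsilon^2)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} to $\rho$ and an optimal set. It gives a member of
$F_\rho$ with diversity at least $(1-h/t)\OPT\ge(1-\epsilon)\OPT$.

Store each set as its cost, its values $P_e$ and $D_e$, and pointers to its
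two parts. By (\ref{eq:P}) and (\ref{eq:D}), a candidate is then evaluated in
constant time. There are $(B+1)(t+1)$ cells, so every list has $O(Bt)$
members. One pass through $F_l\times F_r$ finds all the $M_b$, and a second
fills the array of cells. Each of the $n-1$ internal edges thus takes
$O(B^2t^2)$ time, and $t\le 2h/\epsilon$. The output set is recovered from the
pointers in $O(n)$ time.\qed
\end{proof}

\paragraph{Comparison with (\ref{eq:old}).}
We have $|\ln(1-\epsilon)|\le2\epsilon$ for $\epsilon\le\frac12$, and
$|\ln(1-\epsilon)|\le\ln n\le2\epsilon\ln n$ for
$\frac12<\epsilon\le1-\frac1n$. Hence
$1/\epsilon=O(\log n/|\log(1-\epsilon)|)$, and the time in
Theorem~\ref{thm:main} is within (\ref{eq:old}), for all
$\epsilon\le1-\frac1n$.

As $\epsilon\to1$, the expression in (\ref{eq:old}) tends to zero, so it must
be read as allowing $O(n)$ time for the input. That much time suffices in the
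remaining range $\epsilon>1-\frac1n$. Let $d_s$ be the distance from the root
to $s$, and let $q_s=b_s$ if $c_s\le B$ and $q_s=a_s$ otherwise. The union
bound on each edge gives $\OPT\le\sum_s q_sd_s$. Choose $s$ to maximize
$q_sd_s$ and protect it if it is affordable. The path to $s$ alone then
contributes at least $q_sd_s\ge\OPT/n\ge(1-\epsilon)\OPT$. So the guarantee
of~\cite{napx} follows for every $\epsilon$.

\paragraph{Size of the numbers.}
For rational input, every $P_e(S)$ and $D_e(S)$ is an integer multiple of
$1/Q$, where $Q$ is the product of the input denominators, and is at most
$1+\sum_f\lambda(f)$. These numbers have bit length linear in the input size.
\Trim{} is therefore polynomial in the input size, $B$ and $1/\epsilon$ in the
bit model as well.

\subsection{Expected Running Time}

Hickey et al.\ also bound the running time on two families of trees. Both
bounds carry over, with fewer logarithmic factors.

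A Yule--Harding tree is grown from one leaf by repeatedly splitting a
uniformly random leaf. We bound its height by the usual exponential moment
argument (compare~\cite[Sect.~12.4]{clrs}). Let $Z_m$ be the sum of
$2^{\mathrm{depth}}$ over the leaves when there are $m$ of them. Splitting a
leaf of depth $d$ adds $3\cdot2^d$, so
$\mathbb E Z_{m+1}=(1+3/m)\,\mathbb E Z_m$ and
$\mathbb E Z_n=n(n+1)(n+2)/6\le n^3$. Since $2^h\le Z_n$, Markov's inequality
gives $\Pr[h\ge5\log_2n]\le n^{-2}$. As $h<n$, it follows that
$\mathbb E h^2=O(\log^2n)$. The expected running time is therefore
$O(nB^2\log^2n/\epsilon^2)$.

In a caterpillar, every internal edge has a pendant child, whose list has at
most two members. Each internal edge then takes $O(Bt)$ time, and the total
is $O(n^2B/\epsilon)$.

\section{Conclusion}

The approximation guarantee for NAP rests on two facts: raising the survival
probability of a clade never hurts, and the optima of disjoint clades add up
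to at most the optimum of the clade containing them. Once diversity is the
quantity being discretized, these facts give the result in one induction, for
arbitrary survival probabilities. The running time still depends on $B$ and
$h$, and we have not addressed the question in~\cite{napx} of removing that
dependence.

\end{document}
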